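# An inexact infeasible path-following algorithm for convex SDP and monotone semidefinite complementarity problems with Lipschitz data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Toh proved that an inexact infeasible path-following algorithm solves convex quadratic SDP in $O(n^2\ln(1/\epsilon))$ iterations, and proposed an extension to convex objectives with Lipschitz gradient. We obtain such an extension with a smaller power of $n$. The objective is a convex quadratic plus any convex function, with Lipschitz gradient, of $p\le n(n+1)/2$ linear forms. Given a bound on the norm of some KKT point, our randomized algorithm finds an $\epsilon$-solution in $O(\sqrt{n+p}\,\ln^{11}n\,\ln(\Gamma/\epsilon))$ iterations, where $\Gamma$ measures the size of the data. An iteration uses one polynomial-size batch of function values and solves one linear system to relative accuracy $1/2$. When the gradient is replaced by an arbitrary Lipschitz monotone map, $O(\sqrt{n+p}\,\ln^{12}(\Gamma/\epsilon))$ iterations suffice, with batches of size polynomial in $\Gamma/\epsilon$. For $p\ge n$, both bounds are optimal up to logarithmic factors among methods with such batch sizes.

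**keywords:** semidefinite programming, monotone complementarity, infeasible interior point method, inexact search direction, Gaussian smoothing

## 1 Introduction

Let $\mathcal S^n$ be the space of real symmetric matrices of order $n\ge2$. This paper concerns the convex semidefinite program

$$(P)\qquad \min\Big\{f(X):=\tfrac12\langle X,\mathcal QX\rangle+\langle C,X\rangle+h(\mathcal BX)\ :\ \mathcal AX=b,\ X\succeq0\Big\}.$$

Here $\mathcal Q$ is self-adjoint and positive semidefinite. The maps $\mathcal A:\mathcal S^n\to\mathbb R^m$ and $\mathcal B:\mathcal S^n\to\mathbb R^p$ are linear, with $\|\mathcal B\|_2\le1$ and $1\le p\le\bar n:=n(n+1)/2$. The function $h$ is convex, has an $L$-Lipschitz gradient, and is known only through evaluations. Taking $h=0$ gives quadratic SDP (QSDP). Taking $p=\bar n$ covers every convex objective with Lipschitz gradient.

We write $\langle A,B\rangle=\mathrm{Tr}(A^TB)$ and $\operatorname{sym}A=(A+A^T)/2$. The Euclidean or Frobenius norm is $\|\cdot\|$, the operator norm is $\|\cdot\|_2$, and $\|\cdot\|_{(r)}$ is the $\ell_r$-norm of the singular values. The vector $g$ is standard Gaussian in $\mathbb R^p$. The letter $c$ denotes a positive absolute constant that may change at each occurrence.

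With $\phi=\nabla h$, the KKT conditions of (P) read

$$\mathcal QX+C+\mathcal B^T\phi(\mathcal BX)-\mathcal A^Ty-Z=0,\quad \mathcal AX-b=0,\quad\langle X,Z\rangle=0,\quad X,Z\succeq0.\tag{1.1}$$

We study (1.1) for every $L$-Lipschitz map $\phi:\mathbb R^p\to\mathbb R^p$ that is monotone, meaning $\langle\phi(u)-\phi(u'),u-u'\rangle\ge0$. Such a map need not be a gradient.

Zhou and Toh [20] established the bound $O(n^2\ln(1/\epsilon))$ for an inexact infeasible method for linear SDP. Li and Toh [12] carried it over to QSDP and named objectives with Lipschitz gradient as a further goal. For linear SDP, exact directions reduce the factor $n^2$ to $n$ [16]. Inexact feasible methods achieve $\sqrt n$ for quadratic programming [9] and linear SDP [2]. Interior point bounds for nonlinear monotone maps rely on extra structure, such as self-concordance, compatibility with the barrier, or a scaled Lipschitz condition [1, 15, 18].

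Without such structure one can use cutting planes [13, 19]. For convex minimization these take about $p\ln(1/\epsilon)$ rounds of evaluations, which is again $n^2\ln(1/\epsilon)$ when $p=\bar n$. Randomized smoothing [8] leads to about $p^{1/3}\epsilon^{-2/3}$ rounds of parallel evaluations, and about $\sqrt p$ rounds are necessary [4]. At high accuracy, the cutting-plane bound is the best published one that we know; see [10].

Our aim is to reach $\sqrt{n+p}$ iterations, up to logarithms, for the whole class (1.1). Theorem 1 does so for monotone maps. Theorem 2 shows that for (P) the count can be made linear in $\ln(1/\epsilon)$, with polynomial work per iteration. Thus the factor $n^2$ in [12] becomes at most $n\ln^{11}n$ on the larger class proposed there.

The method differs from that of [12]. It is a randomized barrier method, its linear systems have $\bar n+p^2$ unknowns, and inexactness means a fixed relative error in a local norm. Its constants are large, and we make no claim of practical efficiency.

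Several ingredients are borrowed. Gaussian smoothing is used in [4, 8], and convexity of Gaussian averages in the mean and a covariance factor is used in [6]. The hyperbolic cosine potential follows [7]. Lemma 4.3 uses the transportation formula of [5]. The truncation in Section 5 is related to the radial transformations of [17], and the lower bound adapts the construction of [4].

Section 2 introduces a smoothed central path and its neighborhood. Section 3 gives the algorithm and the complexity theorems. Sections 4–6 contain the deferred proofs. One assumption is in force throughout.

**Assumption 1.** *A number $\rho\ge1$ is known such that (1.1) has a solution with $\|X_*\|^2+\|y_*\|^2\le\rho^2$.*

Neither strict feasibility nor surjectivity of $\mathcal A$ is required. For $\epsilon\in(0,1)$, an *$\epsilon$-solution* is a triple with $X,Z\succeq0$ and $\|X\|\le2\rho$ for which the three residuals in (1.1) have norm at most $\epsilon$. We put

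$$\Gamma=n+\rho+L+\|\mathcal Q\|_2+\|\mathcal A\|_2+\|b\|+\|C\|+\|\phi(0)\|.$$

## 2 A smoothed central path and its neighborhood

We first remove the equality constraints by Tikhonov regularization. Let $\lambda=\epsilon/(2\rho)$ and

$$q_\lambda(X)=\tfrac12\langle X,\mathcal QX\rangle+\langle C,X\rangle+\tfrac\lambda2\|X\|^2+\tfrac1{2\lambda}\|\mathcal AX-b\|^2 .$$

The map $\Phi(X)=\nabla q_\lambda(X)+\mathcal B^T\phi(\mathcal BX)$ is Lipschitz and strongly monotone. Hence there is a unique $\hat X\succeq0$ with $\hat Z:=\Phi(\hat X)\succeq0$ and $\langle\hat X,\hat Z\rangle=0$.

**Lemma 2.1.** *We have $\|\hat X\|\le\rho$. There is an absolute constant $c_0$ such that every $X\succeq0$ with $\|X-\hat X\|\le(\epsilon/\Gamma)^{c_0}$ gives an $\epsilon$-solution, with $y=(b-\mathcal AX)/\lambda$ and $Z$ the projection of $\Phi(X)$ onto the semidefinite cone.*

*Proof.* Let $\hat y=(b-\mathcal A\hat X)/\lambda$. Complementarity and monotonicity give

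$$0\ge\langle\hat Z-Z_*,\hat X-X_*\rangle\ge\lambda\langle\hat X,\hat X-X_*\rangle+\lambda\langle\hat y,\hat y-y_*\rangle .$$

So $\|(\hat X,\hat y)\|\le\rho$, and the residuals $-\lambda\hat X$, $-\lambda\hat y$, $0$ of $(\hat X,\hat y,\hat Z)$ have norm at most $\epsilon/2$. As functions of $X$, the residuals are $(\Gamma/\epsilon)^c$-Lipschitz on $\|X\|\le2\rho$. □

In particular, $\hat X$ lies in $\mathcal K_0=\{X\succeq0:\mathrm{Tr}X\le(n+1)\rho\}$. This set has the $(n+1)$-self-concordant barrier

$$\beta_0(X)=-\ln\det X-\ln\big((n+1)\rho-\mathrm{Tr}X\big).$$

Its minimizer $\rho I$ is our starting point, which need not satisfy $\mathcal AX=b$.

We describe the path in a setting that will be used twice. The data are:

- a compact convex set $\mathcal K\subset\mathcal S^n$ with a $\nu$-self-concordant barrier $\beta$;
- a convex quadratic $q$;
- an affine map $w:\mathcal S^n\to\mathbb R^p$ with linear part $\mathcal W$, such that $\|w\|\le1$ on $\mathcal K$;
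- a monotone map $F:\mathbb R^p\to\mathbb R^p$, not necessarily continuous, with $\|F(u)\|\le1+\|u\|$.

Fix $N\ge\nu+p$ larger than a suitable absolute constant. Inequalities such as $c/\ell\le1/100$ will be used without comment. Set

$$\ell=\lceil12\ln N\rceil,\quad\eta=\ell^{-9},\quad\theta=\ell^{-4},\quad\gamma=\frac{\eta}{100\sqrt{\nu+p}},\quad\delta=N^{-10}.$$

For $X\in\operatorname{int}\mathcal K$, $t>0$ and an invertible $S\in\mathbb R^{p\times p}$, define

$$\|\xi\|_X^2=\langle\xi,(t\nabla^2q+\nabla^2\beta(X))\xi\rangle,\qquad\|\xi\|_{X,S}^2=\|\xi\|_X^2+\|S^{-1}\mathcal W\xi\|^2 .$$

Dual norms carry a star. We use the following facts [14, Chapter 4]. The unit ball of $\nabla^2\beta(X)$ around $X$ lies in $\mathcal K$. In the corresponding dual norm, $\nabla\beta(X)$ has length at most $\sqrt\nu$. Also $\langle\nabla\beta(X),X'-X\rangle\le\nu$ for $X'\in\mathcal K$. For $\psi=tq+\beta$, the Hessians at $X$ and $X+\xi$ agree within the factors $(1-\|\xi\|_X)^{\pm2}$ when $\|\xi\|_X<1$. For all $X+\xi\in\operatorname{int}\mathcal K$,

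$$\langle\nabla\psi(X+\xi)-\nabla\psi(X),\xi\rangle\ge\|\xi\|_X^2/(1+\|\xi\|_X).\tag{2.1}$$

The first fact and $\|w\|\le1$ imply $\nabla^2\beta\succeq\mathcal W^T\mathcal W$.

Now let

$$r(X,S,t)=t\nabla q(X)+\nabla\beta(X)+t\,\mathcal W^T\mathbb EF(w(X)+Sg),$$
$$J(X,S,t)=S^TS+tS^T\mathbb E[F(w(X)+Sg)g^T],\qquad H=\operatorname{sym}J .$$

The smoothed central path is defined by $r=0$ and $H=I$. With $\Psi(H)=\mathrm{Tr}\cosh(\ell(H-I))$, its neighborhood is

$$\mathcal N=\{(X,S,t):\ 0<t\le2N,\ \ \|r\|_{X,S}^*\le\delta,\ \ \Psi(H)\le2p\}.$$

On $\mathcal N$ we have

$$\|H-I\|_2\le1/11,\qquad\|S\|_2\le1.1,\qquad\|S^{-1}\|_2\le N^2.\tag{2.2}$$

The first bound follows from $\ell\|H-I\|_2\le\ln(4p)$. The second holds because monotonicity gives $H\succeq S^TS$. The third follows from $0.9\le e^THe\le cN\sqrt p\,\|Se\|$ for unit vectors $e$.

The next lemma takes the place of self-concordance of $F$. For a monotone map $G$ of at most linear growth, $v\in\mathbb R^p$ and $V\in\mathbb R^{p\times p}$, put

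$$\mathcal G(v,V)=(\mathcal G_1,\mathcal G_2)=\big(\mathbb EG(v+(I+V)g),\ \mathbb E[G(v+(I+V)g)g^T]\big).$$

The map $\mathcal G$ is monotone. Where $I+V$ is invertible it is smooth, and $K:=\mathcal G_2(I+V)^{-1}$ is the Jacobian of $\mathcal G_1$ in $v$. For a direction $u=(a,B)$, write $[u]=\|a\|+\|B\|_{(4/3)}$.

**Lemma 2.2.** *Consider a point at which $\|V\|_2\le\frac12$, $\operatorname{sym}K\preceq2I$ and $\mathbb E\|G(v+(I+V)g)\|^2\le N^4$. There,*

*(a) $\langle u,\mathcal G'u\rangle\le c\ell^2[u]^2$;*

*(b) $|\langle u_1,\mathcal G''(u_2,u_3)\rangle|\le c\ell^3[u_1][u_2][u_3]$;*

*(c) $\|K'u\|_2\le c\ell^3[u]$.*

*Proof.* Replacing $G$ by $(I+V)^TG(v+(I+V)\,\cdot)$ moves the point to $(0,0)$ and changes only constants. By mollification and passage to the limit, we may assume that $G$ is smooth with derivatives of at most linear growth. Write $u(g)=a+Bg$ and $\Xi_u=u(g)^T\nabla G(g)u(g)\ge0$. Then $\mathcal H(u):=\langle u,\mathcal G'u\rangle=\mathbb E\,\Xi_u$ is a positive semidefinite quadratic form.

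We claim that every polynomial $\pi(g)$ of degree at most two satisfies

$$\mathbb E[\Xi_u|\pi|]\le c\ell\,\|\pi\|_{L^2}\big(\mathcal H(u)+[u]^2\big).\tag{2.3}$$

Normalize so that $\|\pi\|_{L^2}=[u]=1$. A polynomial $\pi_1$ of degree $k$ satisfies $\|\pi_1\|_{L^r}\le(r-1)^{k/2}\|\pi_1\|_{L^2}$ for $r\ge2$ [11, Chapter 5]. Its Hermite expansion gives $\|g_j\pi_1-\partial_j\pi_1\|_{L^2}\le\sqrt{k+1}\,\|\pi_1\|_{L^2}$. Integrating by parts in each of the $p^2$ terms of $\Xi_u\pi^{2\ell}$ and using Hölder's inequality, we get

$$\mathbb E[\Xi_u\pi^{2\ell}]\le cN^4\sqrt\ell\,(8\ell)^{2\ell}.$$

Now (2.3) follows from $|\pi|\le\tau+\tau(\pi/\tau)^{2\ell}$ with $\tau=24\ell$.

(a) Clearly $\mathcal H(a,0)\le c\|a\|^2$. Integration by parts gives

$$\mathcal H(0,B)=\mathrm{Tr}(B^TKB)+\mathbb E\big[\langle B,\nabla G(g)\rangle(g^TBg-\mathrm{Tr}B)\big],$$

since both sides equal $\mathrm{Tr}(B^TKB)+\sum B_{ik}B_{jl}\,\mathbb E\,\partial_j\partial_k\partial_lG_i$. The last expectation in the display vanishes for skew $B$. For symmetric $B$, expand $\langle B,\nabla G\rangle$ in an eigenbasis $(e_i)$ of $B$ and apply (2.3) with $u=(e_i,0)$. Splitting a general $B$ into its two parts yields

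$$\mathcal H(0,B)\le c\ell\,\|B\|_{(1)}\|B\|.$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $B$. Let $B_j$ be the part of its singular value decomposition with indices in $[2^j,2^{j+1})$. Then $\mathcal H(0,B_j)^{1/2}\le c\sqrt\ell\,2^{3j/4}\sigma_{2^j}$. There are at most $\ell$ parts, and $\sum_j2^j\sigma_{2^j}^{4/3}\le2\|B\|_{(4/3)}^{4/3}$. The triangle and Hölder inequalities give $\mathcal H(0,B)^{1/2}\le c\ell^{3/4}\|B\|_{(4/3)}$, which proves (a).

(b) Move the base point in the direction $u'=(a',B')$. One integration by parts gives

$$\partial_{u'}\mathcal H(u)=\mathbb E\big[\Xi_u\,(g^Tu'(g)-\mathrm{Tr}B')\big]-2\mathcal H\big(u;(Ba',BB')\big),$$

where $\mathcal H(\cdot\,;\cdot)$ is the associated symmetric bilinear form. By (2.3) and (a), this is at most $c\ell^3[u]^2[u']$ in absolute value. Polarize in $u$ and use the identity, familiar from Korn's inequality,

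$$\langle u_1,\mathcal G''(u_2,u_3)\rangle=\partial_{u_3}\mathcal H(u_1;u_2)+\partial_{u_2}\mathcal H(u_1;u_3)-\partial_{u_1}\mathcal H(u_2;u_3).$$

(c) Take $u_1=(e,0)$ and $u_2=(e',0)$ in (b), with $e,e'$ unit vectors. □

Given $(X,S,t)\in\mathcal N$, we always apply this lemma to

$$G(v)=tS^TF(w(X)+Sv),\qquad\text{and we put } P=S^{-1}\mathcal W.$$

The moment hypothesis holds whenever $\|Sv\|\le2$ and $\|V\|_2\le\frac12$.

**Lemma 2.3.** *Let $(X,S,t)\in\mathcal N$. Then $0.8I\preceq S^TS+\operatorname{sym}K(v,0)\preceq1.2I$ for $\|v\|\le2\theta$. Moreover, there is $X^c$ with*

$$r(X^c,S,t)=0,\qquad\|X^c-X\|_{X,S}\le4\delta,\qquad t\,\mathbb E\langle F(w(X^c)+Sg),Sg\rangle\le2p.$$

*Proof.* The first assertion follows from (2.2) and Lemma 2.2(c), by continuity along rays. Together with $\nabla^2\beta\succeq\mathcal W^T\mathcal W$, it shows that $r(\cdot,S,t)$ is $\frac13$-strongly monotone for $\|\cdot\|_{X,S}$ on the ball of radius $4\delta$ around $X$. So $r$ points outward on the boundary of this ball, and Brouwer's theorem gives a zero $X^c$ inside. The last quantity in the lemma equals $\mathrm{Tr}\,K(P(X^c-X),0)\le1.2p$. □

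## 3 An inexact infeasible path-following algorithm

Fix a current triple $(X,S,t)\in\mathcal N$ with $t<N$. Let $\hat J$ be an estimate with $\|\hat J-J\|\le\delta^3$, and let $\hat H=\operatorname{sym}\hat J$. Define

$$\omega=\|\cosh\ell(\hat H-I)\|,\qquad\Lambda=\frac{\cosh\ell(\hat H-I)}\omega,\qquad U=-\eta\,\frac{\sinh\ell(\hat H-I)}\omega .$$

Thus $U$ is a descent direction for $\Psi$, $\sqrt p\le\omega\le3p$, and $\|U\|^2=\eta^2(1-p/\omega^2)$. On $\mathbb R^{p\times p}$ let $\mathcal DE=(\Lambda E+E\Lambda)/2$ and $\|E\|_{\mathcal D}^2=\langle E,\mathcal DE\rangle$. The spectrum of $\mathcal D$ lies in $[1/(3p),1]$.

The next triple will have the form

$$(X^+,S^+,t^+)=\big(X+\xi,\ S(I+V),\ t/(1-\gamma s)\big),\qquad0<s\le1.\tag{3.1}$$

For $z=(\xi,V)$, put $|z|^2=\|\xi\|_{X,S}^2+\langle V,\mathcal D^{-1}V\rangle$ and

$$\mathcal E(z)=\mathcal G_2(P\xi,V)+S^TS(I+V)+\hat J^TV-\hat J,$$
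$$\mathcal R_s(z)=\big(t\nabla q(X+\xi)+(1-\gamma s)\nabla\beta(X+\xi)+P^T\mathcal G_1(P\xi,V),\ \ \mathcal E(z)\big).$$

The map $\mathcal R_s$ is monotone, and its first component is $(1-\gamma s)\,r(X^+,S^+,t^+)$. We shall see that $\operatorname{sym}\mathcal E$ approximates the change in $H$. Given $s$ and $Y\in\mathbb R^{p\times p}$, we determine $z$ from

$$\mathcal T_{s,Y}(z):=\mathcal R_s(z)-(0,E)=0,\qquad\text{where } E:=\mathcal D^{-1}(Y-V).\tag{3.2}$$

A *Newton call* for (3.2) consists of $7\ell$ iterations $z\leftarrow z+\Delta z$. Each iteration estimates $\mathcal T(z)$ and $\mathcal T'(z)$ within $\delta^3$, in the norms induced by $|\cdot|$. If $\Delta z^{\rm ex}$ solves the resulting Newton system, any direction with

$$|\Delta z-\Delta z^{\rm ex}|\le\tfrac12|\Delta z^{\rm ex}|\tag{3.3}$$

may be used. The call *fails* if an iterate violates $\max\{\|\xi\|_X,\|V\|\}\le\frac1{10}$, or if the last direction has $|\Delta z|>\delta^2$. Otherwise it returns the point at which the last direction was computed.

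**Remark (sampling).** After integration by parts, all required quantities are determined by moments $\mathbb E[F(w'+S'g)\pi(g)]$, where $\|w'\|\le1$, $\|S'\|_2\le2$, and $\pi$ is a monomial of degree at most three. Accuracy $N^{-c}$ suffices. Samples with $\|g\|>N$ may be replaced by zero with negligible bias. By Hoeffding's inequality, one batch of $N^c\ln(2/\zeta')$ independent samples then achieves this accuracy with probability $1-\zeta'$. An *iteration* means one batch and at most one linear system solved as in (3.3). The lemmas below assume that all estimates are accurate, and the theorems follow by a union bound.

To select the step length we monitor $\sigma=\max\{\|E\|_2/\theta,\ \langle U,E\rangle/\eta^2\}$.

**Algorithm SPF.** Start from a triple in $\mathcal N$ with $t=N^{-11}$. Repeat the following *step* until $t\ge N$.

1. Compute $\hat J$, $\Lambda$ and $U$.
2. A *trial* at $s$ is a Newton call for $\mathcal T_{s,sU}$. It is *long* if it fails or returns $\sigma>2$. It is *short* if it returns $\sigma<1$ and $s<1$. Otherwise it is accepted.

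   Make the first trial at $s_0=N^{-5}$, from $z=0$. Until a trial is accepted, let $a$ be the largest short value and $z_a$ its output. Try $s=\min\{2a,1\}$ if no trial has been long. Otherwise try $s=(a+a')/2$, where $a'$ is the smallest long value. Start the trial from $(s/a)z_a$.
3. If the accepted trial has $s<1$ and $\langle U,E\rangle<\eta^2$, choose a rank-one matrix $O$ with $\|O\|=1$ and $\langle O,E\rangle=\|E\|_2$. Put $\tau=2\eta^2/\theta$. Replace $z$ by the output of a Newton call for $\mathcal T_{s,\,sU-\tau O}$ started from $z-(0,\tau O)$.
4. Update the triple by (3.1).

**Lemma 3.1.** *Each step is well defined, uses $O(\ell^2)$ iterations, and ends in $\mathcal N$. If $s=1$, then $\Psi(H)$ increases by at most $\frac12\ell\eta\sqrt p$. If $s<1$, then $\Psi(H)$ decreases by at least that amount.*

Section 4 proves this lemma.

**Lemma 3.2.** *Algorithm SPF stops after $O(\sqrt{\nu+p}\,\ell^{12})$ iterations.*

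*Proof.* There are $O(\ell/\gamma)$ steps with $s=1$. Since $p\le\Psi\le2p$ on $\mathcal N$, the steps with $s<1$ outnumber these by at most $2\sqrt p/(\ell\eta)$. □

We can now prove the first main result.

**Theorem 1.** *Let $\phi$ be monotone and $L$-Lipschitz, let Assumption 1 hold, and let $\epsilon,\zeta\in(0,1)$. With probability at least $1-\zeta$, Algorithm SPF yields an $\epsilon$-solution of (1.1) in*

$$O\big(\sqrt{n+p}\,\ln^{12}(\Gamma/\epsilon)\big)$$

*iterations. Each batch consists of $(\Gamma/\epsilon)^{O(1)}\ln(2/\zeta)$ evaluations of $\phi$.*

*Proof.* Let $R=(n+1)\rho$ and $\Theta=R^2\Gamma$. Use $\mathcal K_0$, $\beta_0$ and

$$q=q_\lambda/\Theta,\qquad w(X)=\mathcal BX/R,\qquad F(u)=R\,\phi(Ru)/\Theta .$$

Take $N=(\Gamma/\epsilon)^{c_1}$ with $c_1$ a large absolute constant. Then $(\rho I,I,N^{-11})\in\mathcal N$, and Lemma 3.2 gives the iteration count.

Let $(X,S,t)$ be the final triple, let $X^c$ be as in Lemma 2.3, and let $\bar F=\mathbb EF(w(X^c)+Sg)$. Centrality, the definition of $\hat X$, and monotonicity with Lemma 2.3 give, respectively,

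$$\langle\nabla q(X^c)+\mathcal W^T\bar F,\,X^c-\hat X\rangle\le\nu/t,$$
$$\langle\nabla q(\hat X)+\mathcal W^TF(w(\hat X)),\,X^c-\hat X\rangle\ge0,$$
$$\langle\bar F-F(w(\hat X)),\,\mathcal W(X^c-\hat X)\rangle\ge-2p/t .$$

Hence $(\lambda/\Theta)\|X^c-\hat X\|^2\le(\nu+2p)/N$. Also $\|X-X^c\|\le4R\delta$. For large $c_1$, Lemma 2.1 applies. □

For problem (P), restarts allow us to keep $N$ polynomial in $n$. Note that $\hat X$ minimizes $\varphi(X):=q_\lambda(X)+h(\mathcal BX)$ on $\mathcal K_0$. The next lemma is proved in Section 5.

**Lemma 3.3.** *Let $\phi=\nabla h$ and $d=\max\{n+p+2,d_0\}$, with $d_0$ a large absolute constant. There is a procedure whose $j$th stage returns $X_j\in\mathcal K_0$ with $\varphi(X_j)-\varphi(\hat X)\le(\Gamma/\epsilon)^cd^{-j}$. A stage takes $O(\sqrt d\,\ln^{12}d)$ iterations. Each batch needs $d^c\ln(2/\zeta')$ values of $h$ to be accurate with probability $1-\zeta'$.*

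**Theorem 2.** *Let $h$ be convex with $L$-Lipschitz gradient, let Assumption 1 hold, and let $\epsilon,\zeta\in(0,1)$. With probability at least $1-\zeta$, an $\epsilon$-solution of (P) is found in*

$$O\big(\sqrt{n+p}\,\ln^{11}n\,\ln(\Gamma/\epsilon)\big)$$

*iterations. Each batch consists of $n^{O(1)}\ln(\Gamma/(\epsilon\zeta))$ values of $h$, and one gradient is evaluated at the end.*

*Proof.* The function $\varphi$ is $\lambda$-strongly convex, and $\ln d=O(\ln n)=O(\ln\Gamma)$. So Lemma 2.1 applies after $O(\ln(\Gamma/\epsilon)/\ln d)$ stages. □

The power of $p$ in these theorems cannot be lowered, as we show in Section 6.

**Proposition 3.4.** *There is an absolute constant $c_2$ with the following property. Let $\epsilon=10^{-3}n^{-2}$. Suppose a randomized method evaluates $h$ and $\nabla h$ in batches of at most $B$ points, and finds an $\epsilon$-solution with probability at least $\frac12$ on every instance of (P) that satisfies Assumption 1 and $\Gamma\le n^{c_2}$. Then in the worst case it uses at least $c_2^{-1}\sqrt{p/\ln(2pB)}-1$ batches.*

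## 4 Proof of Lemma 3.1

We keep the notation of Section 3. Since $\|\Lambda\|=1$, we have $\|E\|_{\mathcal D}\le\|E\|_{(4)}$. By duality, $\|V\|_{(4/3)}^2\le\langle V,\mathcal D^{-1}V\rangle$. Therefore

$$[z]:=[(P\xi,V)]\le2|z|.$$

Put $\bar J(z)=S^TS+K(P\xi,V)$. Then

$$\mathcal E(z)=(\bar J(z)-\hat J)(I+V)+2\hat HV.\tag{4.1}$$

Let $\varrho(z)=\max\{\|\xi\|_X,\|V\|,\|\bar J(z)-\hat J\|_2\}$. We call $z$ an *approximate zero* of $\mathcal T=\mathcal T_{s,Y}$ if $|\mathcal T(z)|_*\le2\delta$. In that case $\|\mathcal E(z)-E\|\le N\delta$. Note that $0$ is an approximate zero of $\mathcal T_{0,0}$.

**Lemma 4.1.** *Every approximate zero of $\mathcal T_{s,Y}$ satisfies*

$$\|E\|_{\mathcal D}^2+0.8\|V\|^2+\frac{\|\xi\|_X^2}{2(1+\|\xi\|_X)}\le\langle Y,E\rangle+\frac{\eta^2}{100}.\tag{4.2}$$

*If also $Y=sU$ and $\sigma\le2$, then $\|E\|_{\mathcal D},\|V\|,\|\xi\|_X\le3\eta$ and $\varrho(z)\le c\theta$.*

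*Proof.* By (2.1), monotonicity of $\mathcal G$, and $\hat H\succeq0.9I$,

$$\langle\mathcal R_s(z)-\mathcal R_s(0),z\rangle\ge0.99\frac{\|\xi\|_X^2}{1+\|\xi\|_X}+0.9\|V\|^2 .$$

Up to errors of norm $2\delta$, we have $\mathcal R_s(z)=(0,E)$ and $\mathcal R_s(0)=(-\gamma s\nabla\beta(X),0)$. By (2.2), $|z|\le2N^2(\|\xi\|_X+\|V\|)$. So the left side is at most

$$\langle E,V\rangle+\tfrac\eta{50}(\|\xi\|_X+\|V\|).$$

Substitute $\langle E,V\rangle=\langle Y,E\rangle-\|E\|_{\mathcal D}^2$. Then (4.2) follows from the elementary inequality

$$\eta x/50\le\min\{0.1x^2,\ 0.49x^2/(1+x)\}+\eta^2/1000\qquad(x\ge0).$$

The remaining claims follow from (4.2), (4.1) and $\|E\|_2\le2\theta$. □

**Lemma 4.2.** *(a) At points with $\varrho\le\frac1{10}$, every direction $u$ satisfies*

$$\langle u,\mathcal T'u\rangle\ge\frac{|u|^2}{c\ell^2},\qquad|\mathcal T''(u,u)|_*\le c\ell^3|u|^2,\qquad\|\bar J'u\|_2+\|\mathcal E'u\|_2\le c\ell^3[u].$$

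*(b) If $\varrho(z)\le\frac1{30}$ and $|\mathcal T(z)|_*\le\ell^{-9}$, then $\mathcal T$ has a zero $z^*$ with $|z^*-z|\le c\ell^2|\mathcal T(z)|_*$ and $\varrho(z^*)\le\frac1{20}$.*

*(c) Let $z^*$ be a zero with $\varrho(z^*)\le\frac1{20}$. A Newton call started within $\ell^{-6}$ of $z^*$ succeeds and returns a point within $\delta^2$ of $z^*$.*

*(d) Every successful Newton call returns a point with $|\mathcal T(z)|_*\le\delta/N$.*

*Proof.* (a) Here $0.8I\preceq\operatorname{sym}\bar J\preceq1.2I$, so Lemma 2.2 applies. Let $u=(\xi',V')$, and let $\mathcal H$ be the quadratic form of $\mathcal G'$. Then

$$\langle u,\mathcal T'u\rangle\ge\tfrac12\|\xi'\|_X^2+\mathcal H(P\xi',V')+\langle V',\mathcal D^{-1}V'\rangle .$$

On the other hand,

$$0.8\|P\xi'\|^2\le\|\mathcal W\xi'\|^2+\mathcal H(P\xi',0)\le\|\xi'\|_X^2+2\mathcal H(P\xi',V')+c\ell^2\langle V',\mathcal D^{-1}V'\rangle .$$

These give the first bound. The second follows from Lemma 2.2(b) and self-concordance of $\beta$. The third follows from Lemma 2.2(c) and (4.1).

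(b) By (a) and continuity, $\varrho\le\frac1{20}$ on the ball of radius $\ell^{-4}$ around $z$. Strong monotonicity on this ball gives the zero, as in Lemma 2.3.

(c) Likewise $\varrho\le\frac1{10}$ within distance $\ell^{-4}$ of $z^*$. If $e=|z-z^*|\le\ell^{-6}$, then (a) gives $|z+\Delta z^{\rm ex}-z^*|\le c\ell^5e^2+c\ell^2\delta^3$. By (3.3), the next error is at most $\frac23e+c\ell^2\delta^3$. After $7\ell-1$ iterations, both the error and the next direction have norm at most $c\ell^2\delta^3$.

(d) On the set $\max\{\|\xi\|_X,\|V\|\}\le\frac1{10}$, (2.2) gives $\langle u,\mathcal T'u\rangle\ge|u|^2/(cN^4)$. So every estimated Newton system is nonsingular. Integration by parts shows that $\mathcal T'$ has norm at most $cN^4$ on this set. At the output $|\Delta z^{\rm ex}|\le2\delta^2$, whence $|\mathcal T(z)|_*\le cN^4\delta^2$. □

Lemma 4.1 does not show that $|z|$ is small, so $0$ may be a poor starting point for Newton's method. Extrapolation supplies a good one.

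**Lemma 4.3.** *Let $0<a\le s\le\min\{2a,1\}$. Let $z_a$ be an approximate zero of $\mathcal T_{a,aU}$ and $z_s$ a zero of $\mathcal T_{s,sU}$, both with $\sigma\le2$. Then $|(s/a)z_a-z_s|\le\ell^{-6}$.*

*Proof.* Put $\kappa=a/s$, $\bar z=(\bar\xi,\bar V)=\kappa z_s$ and $\bar{\mathcal R}=(1-\kappa)\mathcal R_a(0)+\kappa\mathcal R_a(z_s)$. Average the monotonicity inequalities for the pairs $(z,0)$ and $(z,z_s)$ with weights $1-\kappa$ and $\kappa$. For every $z$ in the domain this gives

$$\langle\mathcal R_a(z)-\bar{\mathcal R},\bar z-z\rangle\le\kappa(1-\kappa)\langle\mathcal R_a(z_s)-\mathcal R_a(0),z_s\rangle .$$

We have $\mathcal R_a(z_s)=(\gamma(s-a)\nabla\beta(X+\xi_s),E_s)$ and $\langle E_s,V_s\rangle\le s\langle U,E_s\rangle\le2\eta^2$. By Lemma 4.1, the right side is therefore at most $c\eta^2$.

Since $\kappa E_s=\mathcal D^{-1}(aU-\bar V)$, the vector $\mathcal T_{a,aU}(z)$ differs from

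$$\mathcal R_a(z)-\bar{\mathcal R}+(0,\mathcal D^{-1}(V-\bar V))$$

by at most $c\eta$ in the dual norm. As $\mathcal D^{-1}$ is positive definite,

$$\langle\mathcal T_{a,aU}(z),\bar z-z\rangle\le c\eta^2+c\eta|\bar z-z|.\tag{4.3}$$

Let $e=\ell^{-6}/4$, and suppose $|\bar z-z_a|\ge2e$. Take $z$ on the segment from $z_a$ to $\bar z$, at distance $e$ from $z_a$. By Lemmas 4.1 and 4.2(a), the left side of (4.3) is at least $|\bar z-z|\,(e/(c\ell^2)-2\delta)$. Dividing by $|\bar z-z|\ge e$ gives $\ell^{-8}\le c\ell^{-9}$, which is false. Hence $|\bar z-z_a|<2e$, and we multiply by $s/a\le2$. □

**Lemma 4.4.** *The first trial is short, and a trial is accepted after $O(\ell)$ trials.*

*Proof.* Let $a$ be a short value, or let $a=0$ and $z_a=0$. For $a\le s\le\min\{a+s_0,1\}$ we have $|\mathcal T_{s,sU}(z_a)|_*\le2\delta+\sqrt N s_0$. By Lemma 4.2(b), there is a zero $z_s$ within $N^{-4}$ of $z_a$. Since $\|\mathcal D^{-1}\|_2\le3p$, its value of $\sigma$ exceeds that of $z_a$ by at most $\frac12$. For $a=0$, Lemma 4.2(c) now shows that the first trial is short.

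Every later trial satisfies $a\le s\le2a$ when it is made. By Lemmas 4.3 and 4.2(c), it cannot be long if $\mathcal T_{s,sU}$ has a zero with $\sigma\le\frac32$. The preceding paragraph then implies $a'-a>s_0$ at all times. So there are $O(\ln(1/s_0))$ doublings and bisections. □

**Lemma 4.5.** *The Newton call in item 3, if made, succeeds. The point used in item 4 satisfies*

$$\|E\|_{\mathcal D},\ \|V\|,\ \|\xi\|_X\le c\eta,\qquad\|E\|_2\le3\theta .$$

*Moreover, $\langle U,E\rangle\ge0.99\eta^2$ if $s<1$, and $\langle U,E\rangle\ge0.4\|U\|^2-0.01\eta^2$ if $s=1$.*

*Proof.* Suppose no call is made in item 3. The norm bounds follow from Lemma 4.1 and $\sigma\le2$. If $s<1$, then $\langle U,E\rangle\ge\eta^2$. If $s=1$, then $U=V+\mathcal DE$. So $\|U\|^2\le2\|V\|^2+2\|E\|_{\mathcal D}^2$, and (4.2) gives the claim.

Now suppose the call is made. Then $\theta\le\|E\|_2\le2\theta$. Let $o=(0,O)$ and $z'=z-\tau o$, where $\tau=2\ell^{-14}$. Since $[o]=1$, Lemma 4.2(a) gives $\varrho\le c\theta$ on the segment from $z$ to $z'$. On this segment,

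$$\langle u,\mathcal R_s'o\rangle=2\langle u,(\operatorname{sym}\mathcal R_s')o\rangle-\langle O,\mathcal E'u\rangle .$$

The operator $\operatorname{sym}\mathcal R_s'$ is positive semidefinite. By Lemma 2.2(a), its quadratic form is at most $c\ell^2|u|^2$ at $u$ and at most $c\ell^2$ at $o$. Cauchy–Schwarz and Lemma 4.2(a) thus give $|\mathcal R_s'o|_*\le c\ell^3$.

The difference $Y-V$ is unchanged when both matrices are shifted by $-\tau O$. Hence $|\mathcal T_{s,sU-\tau O}(z')|_*\le c\ell^{-11}$. By Lemma 4.2(b)–(d), the call returns an approximate zero $z''$ with $|z''-z'|\le c\eta$. Its matrix $E''$ satisfies

$$\|E''-E\|_{\mathcal D}\le|z''-z'|\le c\eta,\qquad\|E''-E\|_2\le c\ell^3(\tau+\eta)+2N\delta\le\theta/2 .$$

This proves the norm bounds, and also $\langle O,E''\rangle\ge\theta/2$. Finally, (4.2) at $z''$ gives

$$s\langle U,E''\rangle\ge\tau\langle O,E''\rangle-0.01\eta^2\ge0.99\eta^2.\qquad\square$$

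We now finish the proof of Lemma 3.1. The iteration count follows from Lemma 4.4. By Lemma 4.5, the old and new local norms agree within a constant factor. So Lemma 4.2(d) gives $\|r(X^+,S^+,t^+)\|^*_{X^+,S^+}\le\delta$. Clearly $t^+\le2N$.

It remains to estimate $\Psi$. We have $J(X^+,S^+,t)=(I+V)^T\bar J(z)(I+V)$. By (4.1),

$$H(X^+,S^+,t)=\hat H+\operatorname{sym}\mathcal E+\operatorname{sym}(V^T\mathcal E)-V^T\hat HV .$$

Since $0\preceq H(X^+,S^+,t)-(S^+)^TS^+\preceq2I$, replacing $t$ by $t^+$ changes this matrix by at most $3\gamma\sqrt p\le0.03\eta$ in Frobenius norm. Thus the new matrix $H^+$ satisfies

$$M:=H^+-\hat H=\operatorname{sym}E+E_1,\qquad\|E_1\|\le0.04\eta .$$

In particular, $\ell\|M\|_2\le1$ and $\mathrm{Tr}(\Lambda M^2)=\|M\|_{\mathcal D}^2\le c\eta^2$.

Apply the Golden–Thompson inequality $\mathrm{Tr}\,e^{A+B}\le\mathrm{Tr}(e^Ae^B)$ for symmetric $A,B$ [3], together with $e^{\pm\ell M}\preceq I\pm\ell M+\ell^2M^2$. This gives

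$$\Psi(H^+)\le\Psi(\hat H)-\frac{\ell\omega}\eta\langle U,M\rangle+\ell^2\omega\,\mathrm{Tr}(\Lambda M^2).$$

As $\|\hat H-H\|\le\delta^3$, we conclude that

$$\Psi(H^+)-\Psi(H)\le\ell\omega\eta\,\big(0.05-\langle U,E\rangle/\eta^2\big).$$

If $s<1$, the right side is at most $-\frac12\ell\eta\sqrt p$ by Lemma 4.5. If $s=1$, it is at most $\ell\omega\eta\,(0.06-0.4(1-p/\omega^2))$, which is negative when $\omega^2\ge2p$. When $\omega^2<2p$, it is at most $\frac12\ell\eta\sqrt p$, and $\Psi(\hat H)\le\sqrt p\,\omega<\sqrt2\,p$. In every case $\Psi(H^+)\le2p$. □

## 5 Proof of Lemma 3.3

A *frame* consists of $X_0\in\operatorname{int}\mathcal K_0$, a slope $a\in\mathbb R^p$, an invertible $R\in\mathbb R^{p\times p}$ and a number $\Delta>0$. It defines

$$w(X)=R^{-1}\mathcal B(X-X_0),\qquad\beta=\beta_0-\ln(1-\|w\|^2),$$
$$\bar h(u)=\big[h(\mathcal BX_0+Ru)-h(\mathcal BX_0)-\langle a,Ru\rangle\big]/\Delta,$$
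$$\bar q(X)=\big[q_\lambda(X)-q_\lambda(X_0)+\langle a,\mathcal B(X-X_0)\rangle\big]/\Delta .$$

Then $\bar\varphi:=\bar q+\bar h\circ w=(\varphi-\varphi(X_0))/\Delta$. The function $\beta$ is a barrier for $\mathcal K=\mathcal K_0\cap\{\|w\|\le1\}$ with $\nu=n+2$. We call the frame *valid* if

- (F1) $\bar\varphi(\hat X)\ge-1$;
- (F2) $\|w(\hat X)\|\le\frac12$;
- (F3) $\bar h(u)\le1$ for $\|u\|\le d^{-3}$;
- (F4) the Newton decrement of $d^2\bar q+\beta$ at $X_0$ is at most $\frac1{100}$.

The frame $X_0=\rho I$, $a=0$, $R=4(n+1)\rho I$, $\Delta=(\Gamma/\epsilon)^c$ is valid for large $c$. It suffices to show that one stage turns a valid frame into a valid frame with $\Delta^+\le\Delta/d$.

**Truncation.** Define

$$k(u)=\min_{\tau\ge1}\{\tau\bar h(u/\tau)+20(\tau-1)\}.$$

The function $k$ is convex, with $k\le\bar h$ and $k(0)=0$. By (F3) and convexity, $\bar h(u)\ge-d^3\|u\|$. The choice $\tau=1+d^3\|u\|$ gives $k(u)\le21d^3\|u\|$. Hence $k$ is $d^4$-Lipschitz, and the minimum is attained with $\tau\le1+2d^3\|u\|$. Since $\tau\bar h(u/\tau)$ is nonincreasing in $\tau$, a uniform grid of polynomial size evaluates $k(u)$ to inverse polynomial accuracy in a single batch, whenever $\|u\|\le d^c$.

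We need two further properties. First, for $X\in\mathcal K$, convexity of $\bar q$ and (F1) give

$$\bar q(X)+\tau\bar h(w(X)/\tau)\ge\tau\bar\varphi\big(X_0+(X-X_0)/\tau\big)\ge-\tau .$$

Therefore

$$\bar q+k\circ w\ge-1\quad\text{on }\mathcal K.\tag{5.1}$$

Second, if $k(u)<\bar h(u)$, then a minimizing $\tau$ exceeds one. So $k(\kappa u)\le\kappa(k(u)+20)-20$ for $\kappa$ near $1$, with equality at $\kappa=1$. Together with convexity and $k(0)=0$, this shows that at points of differentiability

$$\langle\nabla k(u),u\rangle-k(u)\ge20\cdot\mathbf 1\{k(u)<\bar h(u)\}.\tag{5.2}$$

**The stage.** Take $N=d^7$, $q=\bar q/d^4$, and $F=\nabla k/d^4$ with any choice of subgradients. Integration by parts expresses the moments of $F$ through values of $k$. This gives the stated batch size.

Starting from $X_0$, follow the minimizers of $tq+\beta$ backward from $t=d^6$ to $t=N^{-11}$. This is the usual short-step scheme [14]. Dividing $t$ by $1+1/(100\sqrt\nu)$ raises the decrement by at most $\frac1{100}$. A Newton step with relative error $\frac12$ multiplies a decrement of at most $\frac1{50}$ by at most $\frac23$. After $O(\sqrt\nu\,\ell)$ iterations we have a point $X$ with decrement at most $\delta/2$, and then $(X,I,N^{-11})\in\mathcal N$.

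Now run Algorithm SPF, whose cost is given by Lemma 3.2. Let $(X^+,S,t)$ be its output, and let $X^c$ be as in Lemma 2.3. Put $\mu=d^4/t\in[\frac12d^{-3},d^{-3}]$. Write $w^+,w^c,\hat w$ for the values of $w$ at $X^+,X^c,\hat X$, and let $\tilde w=w^c+Sg$.

**An affine model.** The affine function

$$l(u)=\mathbb E[k(\tilde w)+\langle\nabla k(\tilde w),u-\tilde w\rangle]$$

satisfies $l\le k$. By Lemma 2.3, $\mathbb E(k-l)(\tilde w)\le2p\mu$. The convex quadratic $\psi=\bar q+l\circ w$ has $\nabla\psi(X^c)=-\mu\nabla\beta(X^c)$, so $\psi\ge\psi(X^c)-\nu\mu$ on $\mathcal K$. Jensen's inequality and (5.1) give

$$l(0)=\psi(X_0)\ge-1-(2p+\nu)\mu\ge-2 .$$

The left side of (5.2) at $\tilde w$ has mean $-l(0)$. Hence $k(\tilde w)=\bar h(\tilde w)$ with probability at least $0.9$.

By Markov's inequality, the closed convex set $\{v:(\bar h-l)(w^c+Sv)\le20p\mu\}$ has Gaussian measure at least $0.8$. If it missed a point of norm at most $\frac12$, it would lie in a half-space of measure less than $0.7$. Thus

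$$0\le(\bar h-l)(w^c+Sv)\le20p\mu\qquad\text{for }\|v\|\le\tfrac12 .\tag{5.3}$$

Consequently,

$$\psi(\hat X)\le\bar\varphi(\hat X)\le\bar\varphi(X^c)\le\psi(X^c)+20p\mu\le\psi(\hat X)+cd\mu.\tag{5.4}$$

Let $e(u)=2u/(1-\|u\|^2)$. By (5.4) and convexity of $\psi$, we have $\langle\nabla\beta(X^c),X^c-\hat X\rangle\le20p$. Hence $\langle e(w^c),w^c-\hat w\rangle\le20p+\nu$. With (F2), this gives $1-\|w^c\|^2\ge1/(cd)$. The same bound holds at $w^+$, because $\|w^+-w^c\|\le c\delta$.

**The new frame.** Let $\tilde a$ estimate $\mathbb E\nabla k(w^++Sg)$ within $\delta^2$. Lemma 2.3 gives $\|S^T(\tilde a-\nabla l)\|\le\mu$. Set

$$X_0^+=X^+,\qquad a^+=a+\Delta R^{-T}(\tilde a+\mu e(w^+)),\qquad R^+=d^2RS,\qquad\Delta^+=d^2\mu\Delta .$$

Then $\Delta^+\le\Delta/d$. We check the four conditions.

(F1). Since $\|X^+-X^c\|_{X^+,S}\le4\delta$, we have $\psi(X^+)\le\psi(X^c)+\mu$. By (5.3) and (5.4), $\bar\varphi(X^+)-\bar\varphi(\hat X)\le cd\mu\le d^2\mu$.

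(F2). Let $\chi(v)=(k-l)(w^c+Sv)/\mu+\frac12\|Sv\|^2\ge0$ and $\bar\chi(v)=\mathbb E\chi(v+g)$. Then $\nabla\bar\chi(0)=0$. By Lemma 2.3, $0.8I\preceq\nabla^2\bar\chi(v)\preceq1.2I$ for $\|v\|\le\theta$. For $\hat v=S^{-1}(\hat w-w^c)$, (5.4) gives $\chi(\hat v)\le cd$. If $\|\hat v\|>\theta$, take $v=\theta\hat v/\|\hat v\|$ and average the subgradient inequalities at $v+g$:

$$\chi(\hat v)\ge\bar\chi(v)+\langle\nabla\bar\chi(v),\hat v-v\rangle-\mathrm{Tr}\nabla^2\bar\chi(v)\ge0.8\,\theta(\|\hat v\|-\theta)-2p .$$

So $\|\hat v\|\le cd\ell^4$. The norm in (F2) for the new frame is at most $(\|\hat v\|+4\delta)/d^2\le\frac12$.

(F3). For $\|u\|\le d^{-3}$, (5.3) and $\|e(w^+)\|\le cd$ give

$$d^2\mu\,\bar h^+(u)=\bar h(w^++d^2Su)-\bar h(w^+)-\langle\tilde a+\mu e(w^+),d^2Su\rangle\le20p\mu+c\mu\le d^2\mu .$$

(F4). The gradient of $d^2\bar q^++\beta^+$ at $X^+$ equals $r(X^+,S,t)$ up to the error in $\tilde a$. So its $\|\cdot\|^*_{X^+,S}$-norm is at most $2\delta$. With $P=S^{-1}\mathcal W$, its Hessian is $\nabla^2\bar q/\mu+\nabla^2\beta_0+2d^{-4}P^TP$. The Hessian of the old term $-\ln(1-\|w\|^2)$ at $X^+$ is at most $cd^2P^TP$. Hence the new Hessian dominates $\|\cdot\|^2_{X^+,S}/(cd^6)$, and the decrement is at most $cd^3\delta\le\frac1{100}$. □

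## 6 Proof of Proposition 3.4

We use a smoothed variant of the wall construction in [4]. Let $\alpha=c_3\sqrt{\ln(2pB)/p}$ with $c_3$ large, and let $k=\lfloor1/(100\alpha)\rfloor$. We may assume $k\ge1$. Choose orthonormal vectors $v_1,\dots,v_k$ uniformly at random. For $0\le j\le k$, put

$$Y_j=\{y:\|y\|\le1,\ |\langle y,v_i\rangle|\le\alpha\text{ for }i\le j\},\qquad\omega_j(u)=\max_{y\in Y_j}\big\{\langle y,u\rangle-\tfrac12\|y\|^2\big\}-\tfrac12,$$
$$h_j(u)=\max\Big\{\omega_j(u),\ \max_{i\le\min\{j+1,k\}}(\langle v_i,u\rangle-5i\alpha)\Big\}.$$

The maximizer $y_j(u)$ in $\omega_j$ is the projection of $u$ onto $Y_j$, so it is $1$-Lipschitz in $u$. Let $\tilde h_j$ be the average of $h_j$ over balls of radius $\alpha/2$. It is convex, with a $(2p/\alpha)$-Lipschitz gradient.

Consider a method that uses fewer than $k$ batches, and count its output as one more batch. Fix its random choices, and answer batch $j+1$ using $\tilde h_j$. The queries in that batch then depend only on $v_1,\dots,v_j$. For such a query $u$, let $u^\perp$ be its component orthogonal to these vectors. By concentration on the sphere and a union bound, with probability at least $\frac23$ all queries satisfy

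$$|\langle v_i,u\rangle|\le\tfrac\alpha2\|u^\perp\|,\qquad|\langle v_i,y_j(u)\rangle|\le\tfrac\alpha2\qquad(i>j).$$

On this event, let $\|u'-u\|\le\alpha/2$. Then $y_j(u')\in Y_k$, so $\omega_j(u')=\omega_k(u')$. If $\|u^\perp\|\le2$, the linear term with index $j+1$ dominates all later ones at $u'$. If $\|u^\perp\|>2$, then $\omega_j(u')\ge\|u^\perp\|-1-\alpha/2$ dominates them. Thus all answers agree with $\tilde h_k$, and $\tilde h_k\ge-7k\alpha$ at every query.

At the point $-10k\alpha\sum_iv_i$, however, $\tilde h_k\le-10k\alpha+\alpha/2$. Since $k\alpha\ge1/200$, the error of the output exceeds $1/100$.

Finally, let $\mathcal B$ have orthonormal rows, let $\mathcal Q,C,\mathcal A,b$ be zero, and put $f(X)=\tilde h_k(\mathcal B(X-nI))$. Since $\tilde h_k(u)\ge\alpha\|u\|-1$, a minimizer $u_*$ exists and has norm at most $1/\alpha\le n$. So $X_*=nI+\mathcal B^Tu_*\succeq0$, Assumption 1 holds with $\rho=2n^{3/2}$, and $\Gamma\le n^c$. By convexity, an $\epsilon$-solution has $f(X)-f(X_*)\le\epsilon(1+3\rho)<1/100$. The method therefore fails with probability at least $\frac23$ on some instance. □

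## References

[1] E. D. Andersen and Y. Ye. On a homogeneous algorithm for the monotone complementarity problem, *Math. Program.*, 84, 1999.

[2] B. Augustino, G. Nannicini, T. Terlaky and L. F. Zuluaga. Quantum interior point methods for semidefinite optimization, arXiv:2112.06025.

[3] R. Bhatia. *Matrix Analysis*, Springer, 1997.

[4] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford. Complexity of highly parallel non-smooth convex optimization, arXiv:1906.10655.

[5] R. S. Burachik, C. A. Sagastizábal and B. F. Svaiter. ε-enlargements of maximal monotone operators: theory and applications, in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, 1999.

[6] E. Challis and D. Barber. Gaussian Kullback–Leibler approximate inference, *J. Mach. Learn. Res.*, 14, 2013.

[7] M. B. Cohen, Y. T. Lee and Z. Song. Solving linear programs in the current matrix multiplication time, *J. ACM*, 68, 2021.

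[8] J. Duchi, P. Bartlett and M. Wainwright. Randomized smoothing for stochastic optimization, *SIAM J. Optim.*, 22, 2012.

[9] J. Gondzio. Convergence analysis of an inexact feasible interior point method for convex quadratic programming, arXiv:1208.5960.

[10] A. Jambulapati, A. Sidford and K. Tian. Closing the computational-query depth gap in parallel stochastic convex optimization, arXiv:2406.07373.

[11] S. Janson. *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[12] L. Li and K.-C. Toh. A polynomial-time inexact primal-dual infeasible path-following algorithm for convex quadratic SDP, manuscript, October 2009.

[13] A. Nemirovski, S. Onn and U. G. Rothblum. Accuracy certificates for computational problems with convex structure, *Math. Oper. Res.*, 35, 2010.

[14] Y. Nesterov. *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[15] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

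[16] F. A. Potra and R. Sheng. A superlinearly convergent primal-dual infeasible-interior-point algorithm for semidefinite programming, *SIAM J. Optim.*, 8, 1998.

[17] J. Renegar. "Efficient" subgradient methods for general convex optimization, *SIAM J. Optim.*, 26, 2016.

[18] Q. Tran-Dinh, T. Sun and S. Lu. Self-concordant inclusions: a unified framework for path-following generalized Newton-type algorithms, arXiv:1707.07403.

[19] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets, *Math. Program.*, 73, 1996.

[20] G. Zhou and K.-C. Toh. Polynomiality of an inexact infeasible interior point algorithm for semidefinite programming, *Math. Program.*, 99, 2004.
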